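# Characterization of the uniform limits of weak Palais-Smale functionals on a separable Hilbert space

Claude

*Autonomous unpublished manuscript*

On a separable infinite-dimensional Hilbert space we characterize the continuous functionals, not necessarily bounded below, which are uniform limits of locally Lipschitz functionals with bounded Palais-Smale sequences. The condition involves no derivatives, and it reduces to coerciveness when there is a lower bound. The approximating functionals can be taken smooth. A similar characterization holds for the usual Palais-Smale condition, if finitely many singular points are allowed in each bounded range of values. The conditions based on the strong slope and on the contingent derivative behave differently.

**Key words:** coerciveness, Palais–Smale condition, deformation, uniform approximation, set-valued mappings

**AMS Subject Classification:** 58E05, 58E30, 49J52

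## 1 Introduction

For a functional bounded from below, a Palais-Smale condition forces coerciveness, see [4], [9], [8] and [13]. Kristály and Varga [11] obtain an equivalence by using the weak Palais-Smale condition (w-PS), which asks only for bounded subsequences. It then makes no difference whether the condition is written with the Clarke derivative, the strong slope or the contingent derivative.

We ask what replaces coerciveness when there is no lower bound. Now (w-PS) can be destroyed by arbitrarily small perturbations, for instance by flattening a linear functional near one level. So we describe the uniform closure of the (w-PS) class.

To a continuous functional $f$ we attach a number $\delta(f)\in[0,\infty]$. Roughly, it measures how far from monotone $f$ must be along deformations of bounded speed which push the distant part of each strip $\{|f|\le m\}$ out of the strip in bounded time, both downwards and upwards. On a separable infinite-dimensional Hilbert space we prove that
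$$\tfrac12\,\delta(f)\le \inf\{\|f-g\|_\infty \mid g \text{ satisfies (w-PS)}\}\le 4\,\delta(f),$$
whether $g$ ranges over the locally Lipschitz or over the $C^\infty$ functionals. The first inequality is the classical deformation argument, see [5]. The second is the main result: merely continuous, almost monotone deformations produce a nearby smooth functional with lower bounds on its gradient.

The closest results we know are of two kinds. Azagra and Cepedello Boiso [1] approximate every continuous functional on such a space by smooth functionals without critical points, see also [2]. This gives no control of Palais-Smale sequences, and we determine exactly when these can be removed as well. In topology, our deformations resemble the lifts of an approximate fibration, see [7]. Chapman [6] studied when a map of Hilbert cube manifolds is close to a bundle map, and met $K$-theoretic obstructions; lengths and gradients play no role there.

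Our construction borrows several ideas. The escape through ever new orthogonal directions goes back to Kakutani [10] and Bessaga [3], and sums of radial bump functions are used in [1]. We use the familiar device of recording the starting point of a homotopy in extra coordinates. Repeating the homotopy indefinitely was suggested by Mather's trick [12].

Section 2 contains the construction and the characterizations. For the usual Palais-Smale condition we need to allow isolated singular points, and we do not decide when they can be avoided. In Section 3 we apply the result to interval-valued mappings. We also show that, without a lower bound, the conditions compared in [11] differ even up to bounded perturbations.

In what follows $X$ is a real separable infinite-dimensional Hilbert space, $B(u,r)$ is an open ball, and smooth means $C^\infty$. The functional $f:X\to\mathbb R$ is continuous, and $X_m=\{|f|\le m\}$.

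## 2 Single-valued case

For a locally Lipschitz $g$ with Clarke derivative $g^0$, put $\lambda_g(u)=-\inf_{\|w\|\le1}g^0(u,w)$. This function is lower semicontinuous, $\lambda_{-g}=\lambda_g$, and $\lambda_g=\|\nabla g\|$ if $g$ is smooth.

**Definition 2.1** (see [11]) *A sequence $\{u_n\}$ is a Palais-Smale sequence of $g$ if $\{g(u_n)\}$ is bounded and $\lambda_g(u_n)\to0$. The functional $g$ satisfies (w-PS) if each such sequence has a bounded subsequence.*

A set is *$f$-bounded* (*$f$-finite*) if its intersection with every $X_m$ is bounded (finite). We say that $f$ *rises by at most* $\gamma$ along a path $c$ if $f(c(s'))\le f(c(s))+\gamma$ whenever $s\le s'$.

**Definition 2.2** *Let $\gamma\ge0$. A $\gamma$-descent of $f$ is a continuous map $h:X\times[0,\infty)\to X$ with $h(u,0)=u$, such that every track $h(u,\cdot)$ is $1$-Lipschitz and $f$ rises by at most $\gamma$ along it.*

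*The descent stalls only at the closed set $K$ if for every $m>0$ there is $L_m$ such that, for all $u\in X$,*
$$h(u,[0,L_m])\subset X_m\ \Longrightarrow\ h(u,[0,L_m])\cap K\neq\emptyset .$$

**Definition 2.3** *Let $\delta(f,K)$ be the infimum of those $\gamma$ for which both $f$ and $-f$ have $\gamma$-descents stalling only at $K$, with $\inf\emptyset=\infty$. Put*
$$\delta(f)=\inf\{\delta(f,K)\mid K \text{ closed and } f\text{-bounded}\}.$$

**Proposition 2.1** *Let $d=\|f-g\|_\infty<\infty$. Suppose that $g$ is locally Lipschitz on an open neighbourhood $U$ of a closed set $S$ and has no Palais-Smale sequence in $S$. Then $f$ and $-f$ have $2d$-descents stalling only at a closed set $K$ disjoint from $S$.*

**Proof.** There is a continuous $c:\mathbb R\to(0,\infty)$ such that the open set $O=\{u\in U\mid\lambda_g(u)>c(f(u))\}$ contains $S$. Choose an open $\Omega$ with $S\subset\Omega\subset\overline\Omega\subset O$, and put $K=X\setminus\Omega$.

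Near each point of $O$ we have $g^0(\cdot,w)<-c\circ f$ for some fixed $w$ with $\|w\|\le1$. We combine these vectors, and the zero vector on $X\setminus\overline\Omega$, by a locally Lipschitz partition of unity. The resulting field $w$ has norm at most $1$ and vanishes off $O$. Moreover, $g^0(u,w(u))$ is nonpositive on $O$ and at most $-c(f(u))$ on $\Omega$.

Along the flow of $w$ the functional $g$ does not increase, so this flow is a $2d$-descent of $f$. If a track stays in $\Omega\cap X_m$ during $[0,L]$, then $L\min_{[-m,m]}c\le2(m+d)$. Hence the flow stalls only at $K$. The same argument applies to $-g$. $\square$

We turn to the converse. Until Theorem 2.1 we fix disjoint closed sets $K$ and $S$, a number $\varepsilon\in(0,1/6]$, and a number $\gamma$ such that $f$ and $-f$ have $\gamma$-descents stalling only at $K$.

Let $100\rho(u)$ be the largest $r\le1$ such that the oscillation of $f$ on $B(u,r)$ is at most $\varepsilon$ and this ball does not meet both $K$ and $S$. Then
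$$0<\rho\le\tfrac1{100},\qquad |\rho(u)-\rho(u')|\le\tfrac1{100}\|u-u'\|. \tag{2.1}$$
We also fix a smooth $\beta:\mathbb R\to[0,1]$ with $\beta=1$ on $(-\infty,\frac14]$, $\beta'<0$ on $(\frac14,1)$ and $\beta=0$ on $[1,\infty)$.

**Lemma 2.1** *There are a continuous nondecreasing $\Lambda:[0,\infty)\to[1,\infty)$ and a continuous $\eta:X\times[0,1]\to X$ with $\eta(u,0)=u$, such that for every $u$:*

(a) *$\eta(u,\cdot)$ is $\Lambda(|f(u)|)$-Lipschitz, and $f$ rises by at most $\gamma$ along it;*

(b) *$|f(\eta(u,s))-f(u)|\le\gamma+3$ for all $s$;*

(c) *either $f(\eta(u,1))\le f(u)-2$, or $\eta(u,\cdot)$ meets $K$.*

**Proof.** Let $h$ be the descent of $f$. Choose $\Lambda$ so that $\Lambda(m)$ can serve as $L_{m+\gamma+2}$ in Definition 2.2. Let $\omega:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $(-\infty,\gamma+2]$ and to $0$ on $[\gamma+3,\infty)$. Put
$$\Delta(u,s)=\max_{0\le r\le s}\big(f(u)-f(h(u,r))\big),\qquad T(u)=\int_0^{\Lambda(|f(u)|)}\omega(\Delta(u,s))\,ds,$$
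and $\eta(u,s)=h(u,sT(u))$. This map is continuous and satisfies (a). The time $T(u)$ is not later than the first time at which $\Delta(u,\cdot)$ reaches $\gamma+3$, which gives (b).

If $\Delta(u,T(u))\ge\gamma+2$, then $f(\eta(u,1))\le f(u)-2$. Otherwise the integrand equals $1$ up to and slightly beyond $T(u)$, which forces $T(u)=\Lambda(|f(u)|)$. During this time the track stays in $X_{|f(u)|+\gamma+2}$, so it meets $K$. $\square$

Next we imitate $\eta$ by a finite-dimensional differential equation. Property (b) below says that the equation does no harm when it is switched on only partially.

**Lemma 2.2** *There are constants $M_m$, $m>0$, with the following property. Each finite set $A\subset X$ lies in a finite-dimensional subspace $E_A$ such that every finite-dimensional subspace $E\supset E_A$ carries a smooth map $W:E\times\mathbb R\to E$, with compact support in $E\times(0,1)$, for which:*

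(a) *$\|W(x,s)\|\le M_m$ if $x\in X_m$;*

(b) *$f$ rises by at most $\gamma+3\varepsilon$ along every solution of $x'=\chi(s)W(x,s)$, for every measurable $\chi$ with values in $[0,1]$;*

(c) *if $x'=W(x,s)$ on $[0,1]$ and $\|x(0)-a\|\le8\rho(a)$ for some $a\in A$, then either $f(x(1))\le f(x(0))-1$, or $\operatorname{dist}(x(s),S)\ge3\rho(x(s))$ for some $s$.*

**Proof.** If $A=\emptyset$, take $W=0$. Otherwise let $E_0=\operatorname{span}A$, and let $Q$ be a closed ball of $E_0$ containing all points of $E_0$ within distance $1$ of $A$. Put
$$d=\tfrac17\min\{\rho(\eta(\xi,s))\mid \xi\in Q,\ s\in[0,1]\}.$$
In particular $d\le\rho(a)$ for $a\in A$. Extend $\eta$ constantly in $s$ outside $[0,1]$, project it orthogonally onto a large finite-dimensional $E_1\supset E_0$, and mollify. We get a smooth $\zeta:E_0\times\mathbb R\to E_1$ such that on $Q\times[0,1]$
$$\|\zeta-\eta\|\le d,\qquad \|\partial_s\zeta(\xi,s)\|\le\Lambda(|f(\xi)|)+1 .$$

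Choose a subspace $N\perp E_1$, a linear isometry $I$ of $E_0$ onto $N$, and $\mu>0$ with $\mu\|\xi\|\le d$ on $Q$. Put $E_A=E_1\oplus N$, and let $E\supset E_A$. Writing $P_0$ and $P_N$ for the orthogonal projections onto $E_0$ and $N$, define for $x\in E$
$$x^*=P_0x+\mu IP_0x,\qquad Rx=\mu^{-1}I^{-1}P_Nx .$$
Thus $Rx^*=P_0x$. Let $\alpha:E\to[0,1]$ be smooth, equal to $1$ on the balls $B(a,10\rho(a))$, $a\in A$, and supported in the union of the balls $B(a,20\rho(a))$. With $\nu=d/(1+\mu^{-1})$, put
$$W_1(x)=\alpha(x)\frac{x^*-x}{\sqrt{\|x^*-x\|^2+\nu^2}},$$
$$W_2(x,s)=\alpha(Rx)\,\beta\Big(\frac{\|x-\zeta(Rx,s)\|^2}{36d^2}\Big)\,\partial_s\zeta(Rx,s).$$
We run $W_1$ and then $W_2$, each for unit time:
$$W(x,s)=\tau_1'(s)W_1(x)+\tau_2'(s)W_2(x,\tau_2(s)).$$
Here $\tau_1,\tau_2$ are smooth and go from $0$ to $1$, with $0\le\tau_i'\le3$. Their derivatives are supported in $(0,\frac12)$ and $(\frac12,1)$ respectively.

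If $W_2(x,s)\neq0$ with $s\in[0,1]$, then $\xi=Rx\in Q$ and
$$\|x-\eta(\xi,s)\|\le7d\le\rho(\eta(\xi,s)). \tag{2.2}$$
Hence $W$ has compact support. By Lemma 2.1(b) we also get $|f(\xi)|\le|f(x)|+\gamma+4$. So (a) holds with $M_m=3\Lambda(m+\gamma+4)+3$, independently of $A$ and $E$.

We prove (b). In the first stage $P_0x$ and $x^*$ are constant, and $x$ moves along the segment towards $x^*$. If it moves at all, this segment lies in some $B(a,21\rho(a))$, so $f$ varies by at most $\varepsilon$. In the second stage $\xi=Rx$ is constant, since $W_2$ takes values in $E_1$. The point moves only while (2.2) holds. On any time interval, apply (2.2) at the first and last instants of motion. By Lemma 2.1(a), $f$ rises by at most $\gamma+2\varepsilon$ in this stage.

We prove (c). Now the segment lies where $\alpha=1$, and its length is at most $9\rho(a)<1/\sqrt2$. Since $\|W_1\|\ge1/\sqrt2$ there as long as $\|x-x^*\|\ge\nu$, the first stage ends at a point $x_1$ with $\|x_1-x_1^*\|\le\nu$. For $\xi=Rx_1$ we get $\|\xi-P_0x_1\|\le\nu/\mu$, and therefore
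$$\|\xi-a\|\le9\rho(a),\qquad\|x_1-\xi\|\le2d,\qquad\|x_1-\zeta(\xi,0)\|\le3d .$$
So both cut-off factors of $W_2$ equal $1$ along the path $x_1+\zeta(\xi,s)-\zeta(\xi,0)$. This path is thus the second stage, and it satisfies (2.2) throughout.

If $f(\eta(\xi,1))\le f(\xi)-2$, then $f(x(1))\le f(x(0))-2+2\varepsilon$. Otherwise some $z=\eta(\xi,s)$ lies in $K$. The corresponding point $x$ of the solution satisfies $\operatorname{dist}(x,S)\ge99\rho(z)\ge3\rho(x)$. $\square$

An *arc* of a vector field $V$ is a compact piece of an integral curve. We write $V\phi=\langle\nabla\phi,V\rangle$.

**Proposition 2.2** *There is a smooth vector field $V$ on $X$ without zeros such that:*

(i) *$f$ rises by at most $4\gamma+24\varepsilon$ along every arc contained in $S$;*

(ii) *for each $m$, the arcs contained in $S\cap X_m$ have uniformly bounded length.*

**Proof.** We build a sequence of nested shells. An integral curve crosses them first inwards and then outwards. On the way out it imitates the descent of $f$, and on the way in it imitates the reversed descent of $-f$.

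*Step 1: the shells.* Let $\{q_n\}$ be dense in $X$, and put $A_0=\emptyset$, $E_0=\{0\}$. Given $A_{n-1}$ and $E_{n-1}$, apply Lemma 2.2 to $f$ and to $-f$ with $A=A_{n-1}$, using common constants $M_m$. We obtain fields $W_n^+$ and $W_n^-$ on one finite-dimensional subspace $E_n$ containing $E_{n-1}$ and $q_n$. Let $C_n\subset E_n$ be the projection of the union of their supports. Choose a finite set $A_n\subset E_n$ containing $A_{n-1}$ and $q_n$, such that the balls $B(a,\rho(a)/10)$, $a\in A_n$, cover $C_n$. Put
$$\Phi_n(u)=\sum_{a\in A_n}\beta\Big(\frac{\|u-a\|^2}{\rho(a)^2}\Big),\qquad \sigma_n=\frac1{\Phi_n}-3n,\qquad \Sigma_n=\{0\le\sigma_n\le2\},$$
where $1/0=+\infty$. Then $\sigma_0=+\infty$, $\sigma_{n+1}\le\sigma_n-3$, and $\sigma_n\to-\infty$ locally uniformly. So the shells $\Sigma_n$ and the gaps $G_n=\{\sigma_{n-1}>2,\ \sigma_n<0\}$, $n\ge1$, form a locally finite partition of $X$.

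Let $u\in\Sigma_n$, and write $u=x+y$ with $x\in E_n$, $y\perp E_n$. Since $0<\Phi_n(u)<1$, we have $\|u-a\|>\rho(a)/2$ for all $a\in A_n$, and $\|u-a\|<\rho(a)\le2\rho(u)$ for some of them. Hence
$$\nabla\sigma_n(u)=b(u)(u-p(u)),\qquad b(u)>0,\qquad \|y\|\le\|u-p(u)\|\le2\rho(u), \tag{2.3}$$
where $p(u)\in E_n$ is a convex combination of the latter points. The maps $b$ and $p$ are smooth.

If $x\in C_n$, take $a\in A_n$ with $\|x-a\|<\rho(a)/10$. Then $\|y\|\ge\frac25\rho(a)$, and (2.1) gives $\rho(u)\le3\|y\|$. Therefore the fields
$$\widehat W_n^\pm(u)=W_n^\pm(x,\sigma_n(u))-\frac{\langle x-p(u),W_n^\pm(x,\sigma_n(u))\rangle}{\|y\|^2}\,y,$$
taken to be zero if $x\notin C_n$, are smooth on $\Sigma_n$. They are orthogonal to $\nabla\sigma_n$, and $\|\widehat W_n^\pm\|\le7\|W_n^\pm\|$.

*Step 2: the field.* Choose an orthonormal sequence $\{v_n\}$ with $v_n\perp E_n$. Let $J_n$ be the skew-adjoint operator with $J_nv_n=v_{n+1}$ and $J_nv_{n+1}=-v_n$ which vanishes on $\{v_n,v_{n+1}\}^\perp$. Let $\theta$ be smooth and nondecreasing from $0$ to $\pi/2$, with $\theta'$ supported in $(1,2)$. Put $\kappa_1=1$ and
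$$\kappa_n=\Big(\sup_{\Sigma_{n-1}}\|\nabla\sigma_{n-1}\|\Big)^{-1}>0\quad\text{for } n\ge2.$$
Let $\chi_n:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\kappa_n,\infty)$.

Define $v=v_n$ on $G_n$ and $v=\cos\theta(\sigma_n)\,v_n+\sin\theta(\sigma_n)\,v_{n+1}$ on $\Sigma_n$. Put $t(u)=\langle u,v(u)\rangle$. Finally, let $V=v_n$ on $G_n$, and on $\Sigma_n$ let
$$V=v+b\,t\,Y,\qquad Y=\theta'(\sigma_n)J_nu+\chi_n\Big(\frac t{\|y\|}\Big)\widehat W_n^++\chi_n\Big(\frac{-t}{\|y\|}\Big)\widehat W_n^- .$$
These definitions agree near the boundaries of the shells, so $V$ and $t$ are smooth. Each $u\in G_n\cup\Sigma_n$ is within $2\rho(u)$ of $E_n$, so $|t|\le2\rho$ and $\|J_nu\|\le2\rho(u)$ there. Since $Y\perp\nabla\sigma_n$ and $v\perp p$, we get from (2.3)
$$V\sigma_n=\langle\nabla\sigma_n,v\rangle=b\,t\quad\text{on }\Sigma_n. \tag{2.4}$$
As $V=v$ where $t=0$, the field has no zeros.

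We have $Vt=1$ on the gaps and wherever $t=0$. On $\{1\le\sigma_n\le2\}$ we also have
$$Vt=1+b\,t\,\theta'(\sigma_n)\big(\langle J_nu,v\rangle+\langle u,J_nv\rangle\big)=1 .$$
In particular $t$ vanishes at most once on an integral curve. So every arc splits into at most two arcs, one with $t\le0$ and one with $t\ge0$.

Replacing $f$ by $-f$ and each $v_n$ by $-v_n$, and exchanging $W_n^+$ with $W_n^-$, changes $t$ into $-t$ and $V$ into $-V$. It is therefore enough to prove (ii), and (i) with the constant $2\gamma+12\varepsilon$, for arcs on which $t\ge0$.

*Step 3: the pieces of such an arc.* By (2.4), the arc crosses each set $\{\sigma_n=c\}$, $0\le c\le2$, at most once, and in the direction of increasing $\sigma_n$. So it consists alternately of *free* pieces, lying in $\{\sigma_{n-1}\ge1,\ \sigma_n\le0\}$, and *active* pieces, lying in $\{0\le\sigma_n\le1\}$.

On a free piece $Vt=1$, so its duration is at most $2\max\rho$, the maximum being taken over the piece. By (2.4), the term containing $J_{n-1}$ contributes at most $\pi\max\rho$ to its length $\ell$. If the piece starts at $u_0$, then $\max\rho\le\rho(u_0)+\ell/100$. Hence
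$$\ell\le6\rho(u_0), \tag{2.5}$$
and $f$ varies by at most $\varepsilon$ on the piece.

On an active piece we use $s=\sigma_n$ as parameter. By (2.4) the component $x$ satisfies
$$x'=\chi_n(t/\|y\|)\,W_n^+(x,s). \tag{2.6}$$
By (2.3), $|f(u)-f(x)|\le\varepsilon$. So Lemma 2.2(b) shows that $f$ rises by at most $\gamma+5\varepsilon$ along the piece.

If the active piece lies in $X_m$, the term $btY$ contributes at most $\int\|Y\|\,ds\le7M_{m+1}$ to its length. Since $Vt\ge1-\|btY\|$ and $0\le t\le1$, its duration is at most $1+7M_{m+1}$. Its length is thus at most $1+14M_{m+1}$.

*Step 4: complete rounds.* A *complete round* is a free piece followed by an active piece, running from $\{\sigma_{n-1}=1\}$ to $\{\sigma_n=1\}$. We claim that a complete round contained in $S$ lowers $f$ by at least $1/2$.

The round starts within $\rho(a)$ of some $a\in A_{n-1}$. By (2.1) and (2.5), its active piece starts with $\|x(0)-a\|\le8\rho(a)$. By (2.4), raising $\sigma_{n-1}$ from $1$ to $2$ takes time at least $\kappa_n$. So the active piece also starts with $t/\|y\|\ge t\ge\kappa_n$. On this piece the velocity of $y$ is $v_n$ plus a multiple of $y$, whence
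$$V\Big(\frac t{\|y\|}\Big)=\frac1{\|y\|}\Big(1-\frac{t^2}{\|y\|^2}\Big)\ge0 .$$
Thus the factor $\chi_n$ in (2.6) equals $1$ throughout, and Lemma 2.2(c) applies. Since $u\in S$, we have $\operatorname{dist}(x,S)\le2\rho(u)<3\rho(x)$. Therefore $f(x(1))\le f(x(0))-1$, and the round lowers $f$ by at least $1-3\varepsilon\ge1/2$.

An arc in $S$ with $t\ge0$ consists of consecutive complete rounds and at most two incomplete ones. So the final value of $f$ exceeds the initial value by at most $2(\gamma+6\varepsilon)$, and the same holds for all subarcs. If the arc also lies in $X_m$, it has at most $4m$ complete rounds. Its length is then at most $(4m+2)(2+14M_{m+1})$. $\square$

The last ingredient is a converse Lyapunov theorem, in the spirit of [14], with control of the values.

**Lemma 2.3** *Let $V$ be a smooth vector field without zeros. Suppose that $f$ rises by at most $\Gamma$ along every arc in $S$, and that (ii) of Proposition 2.2 holds. Then there is a smooth $g$ with $\|f-g\|_\infty\le\Gamma+6\varepsilon$ which has no Palais-Smale sequence in $S$.*

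**Proof.** We may assume that $\|V\|=1$, so that the flow $\varphi$ of $V$ is complete. Fix $c\in\mathbb R$, and put $R=\Gamma+5\varepsilon$ and $D=S\cap\{|f-c|\le R\}$. Choose $L>0$ greater than the lengths of all arcs in $D$. Call a smooth $[0,1]$-valued function $G$ on an open set *admissible* if, on that set,

(a) $G=1$ where $f\ge c+R$, and $G=0$ where $f\le c-R$;

(b) $VG\le0$ on $D$, and $VG\le-1/(2L)$ on $D\cap\{|f-c|\le\varepsilon\}$.

We claim that each $u\in X$ has a neighbourhood $O$ carrying an admissible $G$, together with a smooth $\psi:X\to[0,1]$ supported in $O$, such that $\psi=1$ near $u$ and $V\psi=0$ on $D$. If $u\notin D$, take a small ball disjoint from $D$, with $G=0$ or $G=1$.

Let $u\in D$. The maximal arc of $D$ through $u$ is simple, because $D$ contains no periodic orbit. Prolong it slightly to a simple arc $\varphi_s(u)$, $s_-\le s\le s_+$, with both ends outside $D$. We can keep $s_+-s_-<L$, with $f$ rising by at most $\Gamma+\varepsilon$ along this arc. Take a flow box
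$$O=\{\varphi_s(w)\mid w\in B,\ s_-<s<s_+\},$$
where $B$ is a ball about $u$ in the hyperplane $u+V(u)^\perp$. If $B$ is small, then $(w,s)$ are coordinates on $O$, $|f(\varphi_s(w))-f(\varphi_s(u))|<\varepsilon$, and $\varphi_s(w)\notin D$ for $s$ near $s_\pm$.

Let $I_+$, $I_0$, $I_-$ be the compact sets of those $s\in[s_-,s_+]$ for which $f(\varphi_s(u))-c$ lies in $[R-\varepsilon,\infty)$, $[-2\varepsilon,2\varepsilon]$, $(-\infty,-R+\varepsilon]$ respectively. Since $R-3\varepsilon>\Gamma+\varepsilon$, each of these sets lies strictly to the left of the following ones. So there is a smooth nonincreasing $q$ with values in $[0,1]$, such that $q=1$ on $I_+$, $q'\le-1/(2L)$ on $I_0$, and $q=0$ on $I_-$. Then $G=q(s)$ is admissible. For $\psi$ take the product of a bump function of $w$ and a bump function of $s$ which varies only near $s_\pm$. This proves the claim.

Choose countably many such pairs $(G_i,\psi_i)$ so that the interiors of the sets $\{\psi_i=1\}$ cover $X$. The functions $\omega_i=\psi_i\prod_{j<i}(1-\psi_j)$ form a locally finite partition of unity, and $V\omega_i=0$ on $D$. Hence $G^c=\sum_i\omega_iG_i$ is admissible on $X$. By (a) it is constant near each point of $S\setminus D$, so $VG^c\le0$ on all of $S$. Put
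$$g=\varepsilon\sum_{k\ge1}G^{k\varepsilon}+\varepsilon\sum_{k\le0}(G^{k\varepsilon}-1).$$
By (a) the sums are locally finite and $|g-f|\le R+\varepsilon$. By (b), $-Vg$ has a positive lower bound on each $S\cap X_m$. Hence so has $\|\nabla g\|$. $\square$

**Theorem 2.1** *Let $K$ and $S$ be disjoint closed sets with $\delta(f,K)<\infty$. For every $\varepsilon'>0$ there is a smooth $g:X\to\mathbb R$ with no Palais-Smale sequence in $S$, such that*
$$\|f-g\|_\infty\le4\delta(f,K)+\varepsilon'.$$

**Proof.** For any $\gamma>\delta(f,K)$ and $\varepsilon\in(0,1/6]$, Proposition 2.2 and Lemma 2.3 give such a $g$ with $\|f-g\|_\infty\le4\gamma+30\varepsilon$. $\square$

We can now prove the main result.

**Theorem 2.2** *Let $d_{\rm Lip}(f)$ and $d_{\rm sm}(f)$ be the uniform distances from $f$ to the locally Lipschitz, respectively smooth, functionals satisfying (w-PS). Then*
$$\tfrac12\,\delta(f)\le d_{\rm Lip}(f)\le d_{\rm sm}(f)\le4\,\delta(f).$$
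*In particular, $f$ is a uniform limit of functionals of either class if and only if $\delta(f)=0$. It is a bounded perturbation of one if and only if $\delta(f)<\infty$.*

*The same statements hold for the functionals having no Palais-Smale sequence at all, with $\delta(f,\emptyset)$ in place of $\delta(f)$.*

**Proof.** Let $g$ satisfy (w-PS), with $\|f-g\|_\infty<\infty$. For each integer $m\ge1$ there is $R_m>0$ such that $\lambda_g\ge1/R_m$ on $X_m\setminus B(0,R_m)$. Otherwise some Palais-Smale sequence would tend to infinity. The closed set
$$S=\bigcup_{m\ge1}\{u\mid m-1\le|f(u)|\le m,\ \|u\|\ge R_m\}$$
contains no Palais-Smale sequence, and its complement is $f$-bounded. Proposition 2.1 gives $\delta(f)\le2\|f-g\|_\infty$.

Conversely, let $K$ be closed and $f$-bounded, with $\delta(f,K)<\infty$. The set
$$U=\bigcup_{z\in K}\{u\mid\|u-z\|<1,\ |f(u)-f(z)|<1\}$$
is open and $f$-bounded. Apply Theorem 2.1 with $S=X\setminus U$. Each Palais-Smale sequence of the resulting $g$ lies eventually in some $U\cap X_m$, so it is bounded.

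For the last statement take $S=X$ and $K=\emptyset$. $\square$

**Remark 2.1** (a) If $f$ is bounded below, then $\delta(f)=0$ when $f$ is coercive, and $\delta(f)=\infty$ otherwise. Indeed, in the coercive case we may take $K=X$. Conversely, suppose that a $\gamma$-descent of $f$ stalls only at an $f$-bounded set $K$. For large $m$, the tracks starting in $\{f\le m-\gamma\}$ never leave $X_m$. So they start within $L_m$ of the bounded set $K\cap X_m$. Thus Theorem 2.2 extends the locally Lipschitz case of [11, Corollary 2.1] on $X$.

(b) Write $X$ as an orthogonal sum of three infinite-dimensional subspaces, and let $f(x,y,z)=\|x\|^2-\|y\|^2$. The critical set is unbounded, but $\delta(f,\emptyset)=0$. To see this, retract the ball $\{\|y\|\le\nu\}$, $\nu\le1/2$, continuously onto its boundary by a linear homotopy, and then move $y$ radially outwards at unit speed. This is a $\nu^2$-descent stalling only at $\emptyset$, and $-f$ is treated in the same way. So $f$ is a uniform limit of smooth functionals with no Palais-Smale sequences.

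(c) If $\Psi$ is a bi-Lipschitz homeomorphism of $X$, conjugating the descents and rescaling time gives $\delta(f\circ\Psi)=\delta(f)$. Hence the uniform closure of the smooth (w-PS) functionals is invariant under all such changes of variable, differentiable or not.

We now require convergent subsequences, and allow singular points. Note that an $f$-finite set is closed and discrete.

**Theorem 2.3** *The following are equivalent:*

(i) *for each $\varepsilon>0$ there are an $f$-finite set $P$ and a locally Lipschitz $g:X\setminus P\to\mathbb R$ with $|f-g|\le\varepsilon$, such that every Palais-Smale sequence of $g$ has a subsequence converging in $X$;*

(ii) *the same holds with a smooth $g$ having no Palais-Smale sequence;*

(iii) *$\inf\{\delta(f,P)\mid P \text{ is } f\text{-finite}\}=0$.*

**Proof.** Clearly (ii) implies (i).

Assume (i). Take $P_0$ and $g$ for some $\varepsilon\le1/6$, and put $g=f$ on $P_0$. Let $C$ consist of $P_0$ and of all limits of Palais-Smale sequences. A diagonal argument shows that each $C\cap X_m$ is compact. Let $\rho$ be defined as before, with $K=S=\emptyset$. Covering each $C\cap\{j\le f\le j+1\}$ by finitely many balls centred in it, we find an $f$-finite set $P$ such that the balls $B(p,\rho(p))$, $p\in P$, cover $C$.

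The complement of these balls contains no Palais-Smale sequence. By Proposition 2.1, $f$ has a $2\varepsilon$-descent $h$ stalling only at a subset of their union. We add detours which make the tracks pass through the centres.

Put $B_p=B(p,3\rho(p))$. Each $X_m$, and hence each $B_p$, meets only finitely many of these balls. Let $\omega_p:X\to[0,1]$ be Lipschitz, equal to $1$ on $B(p,2\rho(p))$ and to $0$ off $B_p$. Choose progressions $Z_p=c_p+2^{-n_p}\mathbb Z$ with $2^{-n_p}\le\rho(p)$, where the $c_p$ and their pairwise differences are irrational. Each $Z_p$ has positive distance from $0$ and from every other $Z_{p'}$. So there are Lipschitz functions $b_p:\mathbb R\to[0,1]$ with $b_p(0)=0$ and $b_p=1$ on $Z_p$, such that $b_pb_{p'}=0$ whenever $p\ne p'$ and $B_p\cap B_{p'}\ne\emptyset$. Put
$$h_1(u,s)=z+\sum_{p\in P}b_p(s)\,\omega_p(z)\,(p-z),\qquad z=h(u,s).$$
At most one term of the sum is nonzero. Thus $|f(h_1)-f(h)|\le\varepsilon$, and $f$ rises by at most $4\varepsilon$ along the new tracks. If $h(u,s_0)\in B(p,\rho(p))$, then $h_1(u,s)=p$ for some $s\in[s_0,s_0+\rho(p)]$. Hence a new track staying in $X_m$ during $[0,L_{m+1}+1]$ meets $P$.

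The speed of the new tracks is at most $\Lambda_1(|f(h_1)|)$ for some continuous nondecreasing $\Lambda_1\ge1$. Take $\int_0^s\Lambda_1(|f(h_1(u,r))|)\,dr$ as the new time. This stretches the time spent in $X_m$ by a factor of at most $\Lambda_1(m)$, and yields a $4\varepsilon$-descent stalling only at $P$. The same works for $-f$, so (iii) holds.

Assume (iii), and take an $f$-finite set $P$ with $\delta(f,P)\le\varepsilon$. Choose pairwise disjoint balls $B(p,3r_p)$, $p\in P$, on each of which $f$ oscillates by at most $\varepsilon$. They form a locally finite family. Theorem 2.1 gives a smooth $g$ with $\|f-g\|_\infty\le5\varepsilon$ and no Palais-Smale sequence in $S=X\setminus\bigcup_pB(p,r_p)$.

Let $\psi:(0,\infty)\to(1,\infty)$ be smooth, with $\psi'\ge1/3$, $\psi(r)\ge r$, and $\psi(r)=r$ for $r\ge2$. Define $\Psi:X\setminus P\to S$ by
$$\Psi(p+r_p\,r\,e)=p+r_p\,\psi(r)\,e\qquad(\|e\|=1,\ 0<r<3),$$
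and as the identity elsewhere. Its derivative is self-adjoint with spectrum in $[1/3,\infty)$. Hence $\|\nabla(g\circ\Psi)(u)\|\ge\frac13\|\nabla g(\Psi(u))\|$, and $g\circ\Psi$ has no Palais-Smale sequence. Since $|f-g\circ\Psi|\le6\varepsilon$, we obtain (ii). $\square$

In particular, (iii) is necessary for $f$ to be a uniform limit of Palais-Smale functionals which are locally Lipschitz on all of $X$. We do not know whether it is sufficient for this.

## 3 Set-valued case

In this section $F$ is a set-valued mapping from $X$ to $\mathbb R$ with nonempty compact values, locally Lipschitz for the Hausdorff distance $d_H$. For $v\in F(u)$, the contingent derivative $DF(u,v)(w)$ is the set of all finite limits of sequences $(v_n-v)/s_n$, where $s_n\to0^+$ and $v_n\in F(u+s_nw)$.

**Definition 3.1** (see [11]) *The mapping $F$ satisfies (w-PS) if $\{u_n\}$ has a bounded subsequence whenever there are a bounded sequence $v_n\in F(u_n)$ and numbers $\varepsilon_n\to0$ with*
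$$DF(u_n,v_n)(w)+\varepsilon_n\|w\|\subset\mathbb R_+\quad\text{for all } w\in X. \tag{3.1}$$

**Definition 3.2** (see [8]) *The functional $f$ satisfies (PSB) if $\{u_n\}$ has a bounded subsequence whenever $\{f(u_n)\}$ is bounded and $|\nabla f|(u_n)\to0$. Here*
$$|\nabla f|(u)=\limsup_{z\to u}\frac{(f(u)-f(z))^+}{\|u-z\|}$$
*is the strong slope.*

**Proposition 3.1** *Suppose that the values of $F$ are intervals and $\delta(\min F)<\infty$. For every $\varepsilon>0$ there is a locally Lipschitz mapping $G$, whose values are compact intervals, which satisfies (w-PS) and*
$$\sup_{u\in X} d_H(F(u),G(u))\le4\delta(\min F)+\varepsilon.$$

**Proof.** By Theorem 2.2 there is a smooth (w-PS) functional $g$ within $4\delta(\min F)+\varepsilon$ of $\min F$. The mapping $G=[g,\max\{g,\max F\}]$ satisfies the estimate.

Suppose that (3.1) holds for $G$. If $v_n>g(u_n)$, then $-1\in DG(u_n,v_n)(0)$, which is impossible. So $v_n=g(u_n)$, and $\langle\nabla g(u_n),w\rangle\in DG(u_n,v_n)(w)$ for all $w$. Thus $\|\nabla g(u_n)\|\le\varepsilon_n$, and $\{u_n\}$ has a bounded subsequence. $\square$

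No estimate in the opposite direction is possible. The next result also shows that the equivalence of (PSB) and (w-PS) in [11, Theorem 2.1] fails without the lower bound, even if bounded perturbations are allowed.

**Theorem 3.1** *Let $e_1,e_2,e_3$ be orthonormal and $f(u)=|\langle u,e_1\rangle|-|\langle u,e_2\rangle|$. Then $f$ and $-f$ satisfy (PSB), and the set-valued mappings $\{f\}$ and $\{-f\}$ satisfy (w-PS). However, no locally Lipschitz $g$ with $\|f-g\|_\infty<\infty$ satisfies (w-PS) in the sense of Definition 2.1.*

**Proof.** For each $u$, one of the vectors $w=\pm e_2$ gives $f(u+sw)=f(u)-s$ for all $s\ge0$. Hence $|\nabla f|\ge1$, and (3.1) cannot hold for $\{f\}$ with $\varepsilon_n<1$. For $-f$ use $\pm e_1$.

By Theorem 2.2 it remains to show that $\delta(f)=\infty$. Suppose that a $\gamma$-descent $h$ of $f$ stalls only at an $f$-bounded set $K$. Put $m=\gamma+1$, and consider the segment
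$$T=\{ye_2+re_3\mid|y|\le m\},$$
with $r$ so large that the distance from $T$ to $K\cap X_m$ exceeds $L_m$. Every track starting in $T$ must leave $X_m$ during $[0,L_m]$. It leaves downwards, because $f\le0$ on $T$ and $\gamma<m$. Therefore $f<0$ on $h(T,L_m)$.

Also $f\le-m+\gamma<0$ along the tracks of the two endpoints of $T$. So these endpoints are joined by a path in $\{f<0\}$. But $\langle\cdot,e_2\rangle$ does not vanish on $\{f<0\}$, and it has opposite signs at the endpoints. This is a contradiction. $\square$
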